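# Synchronization of Weakly Coupled Oscillators beyond Sine Coupling: Concavity, Expansion and Random Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global synchronization of identical phase oscillators is best understood for sine coupling without delay. This paper proves three results beyond that setting.

First, every odd $C^1$ coupling function that is strictly concave on $[0,\pi]$ and symmetric about $\pi/2$ synchronizes every complete graph from almost every initial condition. This settles a question of Mallada and Tang.

Second, let the coupling be odd and analytic, with positive slope at zero. All its non-in-phase equilibria are linearly unstable on every sufficiently good spectral expander if and only if this is so on every complete graph with weighted nodes. The expansion required does not depend on the network size, and almost global synchronization follows.

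Third, we study finite all-to-all networks with $C^3$ coupling and i.i.d. phase lags, the weak-coupling model of heterogeneous delay. Suppose the lag-averaged coupling is odd, nonzero and concave on $[0,\pi]$. Then $N$ oscillators started from independent uniform phases lock with probability tending to one, with phase differences of order at most $\sqrt{\log N/N}$. The same holds for any $C^3$ coupling with a nonzero first harmonic, provided the lags are Gaussian with sufficiently large variance and with mean in a suitable open half circle.

## I. Introduction

Whether a network of identical oscillators synchronizes depends on its coupling function, its topology and its delays. For sine coupling without delay much is known. Almost every initial condition leads to synchrony on complete graphs [2–4], on dense graphs [5] and on good expanders [6, 7]. The proofs rely on identities special to the sine.

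Mallada and Tang [1] suggested that qualitative properties of the coupling, such as symmetry and concavity, should be enough. They also argued, from a continuum limit and from simulations, that spreading out the delays can promote synchrony. We prove precise forms of both statements and show how results on complete graphs pass to sparse ones.

- **Coupling** (Section III B). For symmetric concave couplings on the complete graph, [1] proves the instability of equilibria with $m$-fold rotational symmetry when $m$ is even, and when $m\ge7$ under a further condition on $f'$. The cases $m=1,3,5$ are left open, and $m=1$ includes the equilibria with no symmetry. We treat all equilibria, without the further condition, and prove almost global convergence under strict concavity. Later criteria do not cover this class. Within it, the Taylor coefficient condition of [8] admits only the sine, and the third-derivative condition of [9] fails near the triangle wave.

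- **Topology** (Section III C). The expander theorems of [6, 7] concern the sine. The results for general graphs in [1, 8] need a coupling that changes with $N$. We show that one condition on all-to-all networks excludes non-in-phase stable equilibria on every sufficiently good expander, of any size. For analytic couplings the condition is also necessary, in the sense of Proposition 2.

- **Delay** (Section IV). The reduction of random lags to an averaged coupling has been derived in the limit $N\to\infty$ [1, 10]; see also [11]. It does not determine the fate of a finite network, which in general is not a gradient system. We prove convergence as $t\to\infty$, with high probability from random phases, for concave averaged couplings and for suitably centered wide lag distributions.

The paper is organized as follows. Section II sets up the model. Section III treats networks without delay and Section IV treats random delays. Section V concludes. Two technical proofs are placed in the appendices.

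## II. Coupled Oscillators

We use the weak-coupling model of [1]. In a rotating frame and with rescaled time it reads

$$\dot\phi_i=F_i(\phi):=\frac1N\sum_{j\ne i}w_{ij}\,f(\phi_j-\phi_i-\psi_{ij}),\qquad i=1,\dots,N. \tag{1}$$

The coupling function $f$ is $2\pi$-periodic. The weights $w_{ij}=w_{ji}\ge0$ describe the graph, and the lags $\psi_{ij}=\psi_{ji}$ represent delays.

A **phase-locked state** is a solution $\phi^*+\Omega t\mathbf 1$, considered up to a common rotation. It is **in-phase** if all its phases agree. It is **semistable** if the Jacobian of $F$ there has no eigenvalue with positive real part. The network **synchronizes almost globally** if Lebesgue-almost every trajectory converges to the in-phase state.

We write $r(\phi)=|N^{-1}\sum_je^{\mathrm i\phi_j}|$ for the order parameter. For a point $x$ of the circle, $|x|$ is its distance to $0$.

## III. Effect of Coupling and Topology

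In this section all lags vanish, $f$ is odd and $C^1$, and $h:=f'$ satisfies $h(0)>0$.

### A. Preliminaries

**1. Expansion.** Let $G$ be a weighted graph with degrees $d_i=\sum_jw_{ij}>0$. Loops are allowed and do not affect the dynamics. Put $q_{ij}=w_{ij}/\sum_kd_k$ and $p_i=\sum_jq_{ij}$.

Let $\alpha(G)$ be the norm of the matrix $(w_{ij}/d_i)$ on the orthogonal complement of the constants in $\ell^2(p)$. Good expanders have small $\alpha(G)$, and $\alpha(G)<1$ implies that $G$ is connected. For all vectors $u,v$,

$$\Big|\sum_{i,j}q_{ij}u_iv_j-\sum_ip_iu_i\sum_jp_jv_j\Big|\le\alpha(G)\,\|u\|_p\|v\|_p. \tag{2}$$

**2. Potential dynamics.** System (1) is now a gradient flow, so every trajectory approaches the set of equilibria. A point $\phi$ is a semistable equilibrium exactly when, for all $u,v\in\mathbb R^N$,

$$\sum_{i,j}q_{ij}f(\phi_i-\phi_j)(u_i-u_j)=0,\qquad\sum_{i,j}q_{ij}h(\phi_i-\phi_j)(v_i-v_j)^2\ge0. \tag{3}$$

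If $f$ is real analytic, almost every trajectory converges to a semistable equilibrium. This follows from Łojasiewicz's theorem and the center-stable manifold theorem [13, Appendix A].

**3. Cluster states.** For a probability measure $\mu$ on the circle define

$$U(x)=\int f(x-y)\,d\mu(y),\qquad Q(v)=\frac12\iint h(x-y)\,(v(x)-v(y))^2\,d\mu(x)\,d\mu(y).$$

Call $\mu$ **semistable** if $U=0$ on its support and $Q(v)\ge0$ for all continuous $v$. By density, the inequality then holds for all $v\in L^2(\mu)$. Our condition on the coupling is the following.

> **(C)** The only semistable measures are point masses.

**Claim 1.** *A semistable measure is a finite or countable sum $\sum_km_k\delta_{x_k}$ of distinct atoms, and*

$$U'(x_k)\ge m_kh(0). \tag{4}$$

*If $f$ is analytic, the sum is finite.*

*Proof.* For a Borel set $A$,

$$Q(1_A)=\int_AU'\,d\mu-\iint_{A\times A}h(x-y)\,d\mu(x)\,d\mu(y).$$

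Let $T$ be the part of the support where $U'=0$. If $I$ is a short arc, then $h(x-y)>0$ on $I\times I$, so $Q(1_{T\cap I})\ge0$ forces $\mu(T\cap I)=0$. Hence $\mu(T)=0$.

The other points of the support are simple zeros of $U$, and there are at most countably many. Taking $A=\{x_k\}$ gives (4). In particular $U\not\equiv0$, so an analytic $U$ has finitely many zeros. ∎

Inequality (4) is the cut condition of [1, 3] for one cluster, in the form used in [9]. For analytic $f$, Claim 1 shows that (C) is a statement about complete graphs with weighted nodes: no network with $w_{ij}=m_im_j$ has a semistable equilibrium other than the in-phase one.

### B. Complete Graphs with Symmetric Concave Coupling

Let $\mathcal S$ be the class of odd $C^1$ functions that are strictly concave on $[0,\pi]$ and satisfy $f(\pi-\theta)=f(\theta)$. For $f\in\mathcal S$ we have $f(\theta+\pi)=-f(\theta)$. The derivative $h$ is even and decreases strictly from $h(0)$ to $-h(0)$ on $[0,\pi]$. It vanishes only at $\pm\pi/2$, and its total variation on the circle is $4h(0)$.

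By (4), semistability requires the slopes $U'(x_k)$ to add up to at least $h(0)$. The next claim bounds the same sum from above.

**Claim 2 (Variation bound).** *Let $f\in\mathcal S$, let $\mu$ be any probability measure, and let $x_1,\dots,x_n$ be distinct zeros of $U$. Then*

$$\sum_{k=1}^nU'(x_k)\le h(0).$$

*The inequality is strict if $\mu$ has at least two atoms.*

*Proof.* Discard the points with $U'(x_k)\le0$. Let $I_k$ be the component of $\{U'>0\}$ that contains $x_k$. Since $U$ is strictly increasing on each component, the arcs $I_k$ are distinct. Since $U'(x+\pi)=-U'(x)$, we have $U'<0$ on $I_k+\pi$. Thus the arcs $I_k$ and $I_k+\pi$ are pairwise disjoint, and $U'$ vanishes at their endpoints.

For a finite subset $T$ of the circle, let $\operatorname{Var}_T$ be the sum of the absolute increments of a function between consecutive points of $T$. Suppose $T$ contains these endpoints and all the points $x_k$ and $x_k+\pi$. Then

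$$4\sum_kU'(x_k)\le\operatorname{Var}_T(U')\le\int\operatorname{Var}_T\big(h(\cdot-y)\big)\,d\mu(y)\le4h(0).$$

If $y\ne y'$ are atoms, the half circles $(y,y+\pi)$ and $(y'-\pi,y')$ share an arc. On it $h(\cdot-y)$ is strictly decreasing and $h(\cdot-y')$ is strictly increasing. Enlarge $T$ so that one of its intervals lies in that arc. The middle inequality is then strict. ∎

**Proposition 1 (Symmetry and concavity suffice).** *Every $f\in\mathcal S$ satisfies (C). For every $N$, the complete graph with unit weights and coupling $f$ synchronizes almost globally.*

*Proof.* Let $\mu$ be semistable. Claim 2, applied to finite sets of atoms, gives $\sum_kU'(x_k)\le h(0)$. Hence equality holds in (4) for every $k$, which means $Q(1_{\{x_k\}})=0$.

A null vector of a nonnegative quadratic form is orthogonal to all vectors under that form. Therefore $m_km_lh(x_k-x_l)=0$ for $k\ne l$. Any two atoms are then at distance $\pi/2$, so there are at most two. Two atoms would give $U(x_1)=\pm m_2f(\pi/2)\ne0$. This proves (C).

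Since $f$ need not be analytic, convergence requires a separate argument. We use a density function in the spirit of Rantzer [14].

Let $\mu$ be the empirical measure of the phases, so that $\dot\phi_i=-U(\phi_i)$. The flow preserves cyclic order. It therefore suffices to consider the region $\mathcal D=\{\phi_1<\dots<\phi_N<\phi_1+2\pi\}$, taken modulo $2\pi\mathbf 1$. Put $\phi_{N+1}=\phi_1+2\pi$ and $y_i=\phi_{i+1}-\phi_i$. Then

$$\dot y_i=-a_iy_i,\qquad a_i=\int_0^1U'(\phi_i+sy_i)\,ds,\qquad\operatorname{div}F=h(0)-\sum_iU'(\phi_i).$$

By Liouville's formula, the flow expands the measure $d\nu=d\phi/\prod_iy_i$ at the rate

$$\Lambda=h(0)+\sum_i\big(a_i-U'(\phi_i)\big).$$

This function is continuous on the compact closure of $\mathcal D$.

At an equilibrium, $a_i=U'(\phi_i)$ if $y_i=0$, and $a_i=0$ if $y_i>0$. So there $\Lambda=h(0)-\sum_kU'(x_k)$, where the $x_k$ are the distinct phases. By Claim 2, $\Lambda>0$ at every non-in-phase equilibrium.

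The in-phase state attracts a neighborhood of itself, because $h(0)>0$. The other equilibria thus form a compact set, on which $\Lambda\ge2c$ for some $c>0$. A trajectory that does not synchronize approaches this set. Its initial point therefore lies in one of the sets

$$\mathcal D_n=\{\phi(0):\ \min_iy_i(0)\ge1/n,\ \ \Lambda(\phi(t))\ge c\text{ for all }t\ge n\}.$$

If $\nu(\mathcal D_n)>0$, the $\nu$-measure of its image at time $t$ grows exponentially. On the other hand $|a_i|\le h(0)$, so that image lies in $\{\min_iy_i\ge\delta\}$ with $\delta=e^{-h(0)t}/n$.

The largest gap is at least $2\pi/N$. Using the other gaps as coordinates gives

$$\nu\{\min_iy_i\ge\delta\}\le N^2\log^{N-1}(2\pi/\delta),$$

which is polynomial in $t$. Hence every $\mathcal D_n$ is null. ∎

**Remark 1.** The proof of (C) uses only the non-strict part of Claim 2. It therefore applies to every odd, symmetric, concave $f$ with $h>0$ on $[0,\pi/2)$. In particular it covers the cases $m=1,3,5$ of [1].

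**Example 1.** Neither hypothesis can be removed. Place equal clusters at the vertices of a regular pentagon, and put $h_l=h(2\pi l/5)$. Apart from the rotational zero, the eigenvalues of the Jacobian are among

$$-\tfrac25\Big[h_1\big(1-\cos\tfrac{2\pi k}5\big)+h_2\big(1-\cos\tfrac{4\pi k}5\big)\Big]\ \ (k=1,2),\qquad-\tfrac15(h_0+2h_1+2h_2).$$

All are negative if $h_1>3|h_2|$. This can be arranged in two ways with a smooth $f$ that increases on $[0,\pi/2]$ and decreases on $[\pi/2,\pi]$. For a symmetric $f$ that is not concave, make $h(\pi/5)=-h_2$ small. For a strictly concave $f$ that is not symmetric, put nearly all of the descent after $4\pi/5$.

### C. From Complete Graphs to Expanders

On a good expander, a semistable equilibrium resembles a semistable measure, so under (C) most phases are close together. The remaining few must be excluded without any loss in $N$. For the sine, [6] does this by an iterative amplification argument. We combine one cut with one force balance.

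**Claim 3.** *If $f$ satisfies (C), then $f>0$ on $(0,\pi)$ and $h(\pi)<0$. Moreover, there are $\rho,c_0>0$, depending only on $f$, such that every semistable equilibrium with*

$$\alpha(G)+\sum_{i:\,|\phi_i|>\rho}p_i<c_0$$

*is in-phase.*

*Proof.* Suppose $f(\theta)=0$ with $0<\theta<2\pi$. Applying (C) to $\frac12(\delta_0+\delta_\theta)$ gives $h(\theta)<0$. Consecutive zeros cannot both have negative slope, so $\pi$ is the only such zero. This proves the first statement.

Choose $\rho\le1/2$ so that $h\le-c_1<0$ within distance $5\rho$ of $\pi$. For $x\in(-\pi,\pi]$ define

$$\zeta(x)=(|x|-\rho)_+,\qquad v(x)=1_{\{|x|\ge\pi-3\rho\}},\qquad u(x)=\operatorname{sgn}(x)\,\zeta(x)\,(1-v(x)),$$

$$\Psi(x,y)=f(x-y)(u(x)-u(y))-h(x-y)(v(x)-v(y))^2.$$

We show that, for some constants $c,C>0$,

$$\Psi(x,y)\ge c\,(\zeta(x)-\zeta(y))^2-C\,\zeta(x)\zeta(y). \tag{5}$$

By symmetry there are three cases.

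- If $|x|,|y|\ge2\rho$, then $\zeta(x)\zeta(y)\ge\rho^2$. As $\Psi$ is bounded, a large $C$ suffices.
- If $|y|<2\rho$ and $|x|<\pi-3\rho$, then $|x-y|<\pi-\rho$. On this range $f(\theta)/\theta$ is bounded below by a positive constant $c$. Between $x$ and $y$ the function $u$ is nondecreasing and 1-Lipschitz, and $|u|=\zeta$. So $\Psi\ge c(u(x)-u(y))^2\ge c(\zeta(x)-\zeta(y))^2$.
- If $|y|<2\rho$ and $|x|\ge\pi-3\rho$, then $\Psi\ge c_1-\|f\|_\infty\zeta(y)$ and $\zeta(x)\ge1$. It suffices that $c\le c_1/\pi^2$ and $C\ge\|f\|_\infty$.

Put $\zeta_i=\zeta(\phi_i)$. Using (3), (5), (2) and the Cauchy–Schwarz inequality,

$$0\ge\sum_{i,j}q_{ij}\Psi(\phi_i,\phi_j)\ge\Big[2c-(2c+C)\Big(\alpha(G)+\sum_{i:\,\zeta_i>0}p_i\Big)\Big]\|\zeta\|_p^2.$$

With $c_0=2c/(2c+C)$ this forces $|\phi_i|\le\rho$ for all $i$. Now take $u_i=\phi_i$ in (3). Every term is nonnegative, so adjacent phases agree. Since $\alpha(G)<1$, all phases agree. ∎

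**Proposition 2 (Transfer to expanders).** *Let $f$ be odd and $C^1$ with $f'(0)>0$.*

*(a) If (C) holds, there is $\alpha_f>0$ such that, on every weighted graph with $\alpha(G)\le\alpha_f$, the only semistable equilibrium is in-phase.*

*(b) If $f$ is analytic, then (C) is also necessary for the conclusion of (a), and under (C) all these graphs synchronize almost globally.*

*Proof.* Suppose (a) fails. Then there are graphs with $\alpha(G_n)\to0$ that carry non-in-phase semistable equilibria $\phi^n$. Along a subsequence, $\mu_n=\sum_ip_i\delta_{\phi_i^n}$ converges weakly to some $\mu$. By (2) and the Stone–Weierstrass theorem,

$$\sum_{i,j}q_{ij}\,\delta_{(\phi^n_i,\phi^n_j)}\longrightarrow\mu\otimes\mu.$$

Use $u(\phi_i^n)$ and $v(\phi_i^n)$ in (3), with $u,v$ continuous, and pass to the limit. This gives $\int uU\,d\mu=0$ and $Q(v)\ge0$, so $\mu$ is semistable.

By (C) and a rotation, $\mu=\delta_0$. Then $\mu_n\{|x|>\rho\}\to0$, which contradicts Claim 3.

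For (b), suppose (C) fails. Claim 1 gives a semistable measure $\sum_{k\le n}m_k\delta_{x_k}$ with $n\ge2$. The graph $w_{kl}=m_km_l$ has $\alpha(G)=0$, and $(x_k)$ is a non-in-phase semistable equilibrium on it. The convergence statement follows from (a) and Section III A. ∎

**Remark 2.** Proposition 2 applies to every $f\in\mathcal S$. For each fixed $f$ satisfying (C), its hypothesis on the graph holds for:

- simple graphs of minimum degree at least $(1-\delta)N$, with $\delta$ small, since the trace of the squared matrix gives $\alpha^2\le\delta/(1-\delta)$;
- random $d$-regular graphs of large fixed degree, with high probability, since $\alpha\le2\sqrt{d-1}/d+o(1)$ [15];
- Erdős–Rényi graphs with $p\ge(1+\delta)\log N/N$ for fixed $\delta>0$, with high probability, since $\alpha=O((Np)^{-1/2})$ [16].

A positive spectral gap alone is not enough, even for the sine [20].

**Example 2.** Let $f=\sin\theta+a\sin2\theta$ with $a>-1/2$. Then $U$ has at most two zeros of positive slope, so a semistable measure has at most two atoms. If $a<1/2$, two atoms must be antipodal, and $h(\pi)=2a-1<0$ excludes them. If $a\ge1/2$, an antipodal pair is semistable. So (C) holds exactly when $|a|<1/2$.

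## IV. Effect of Delay

In this section all coupling functions are $C^3$, and $f$ need not be odd or attractive. The pairs $(w_{ij},\psi_{ij})$, $i<j$, are independent copies of a pair $(w,\psi)$ with $0\le w\le1$, whose law does not depend on $N$. The all-to-all model of [1] is the case $w=1$. Dense Erdős–Rényi graphs are also included.

We write $X_N=O_P(b_N)$ if the sequence $X_N/b_N$ is tight. Vector norms are normalized: $\|v\|^2=N^{-1}\sum_iv_i^2$ and $\|v\|_1=N^{-1}\sum_i|v_i|$.

### A. Mean Field Approximation

Write $f=\sum_kf_ke^{\mathrm ik\theta}$ and $g_k=\mathbb E[we^{-\mathrm ik\psi}]$. The averaged coupling of [1] is

$$H(\theta)=\mathbb E[wf(\theta-\psi)]=\sum_kf_kg_ke^{\mathrm ik\theta}.$$

Put $B^{(k)}_{ij}=w_{ij}e^{-\mathrm ik\psi_{ij}}1_{i\ne j}-g_k$. Then

$$F_i=\frac1N\sum_jH(\phi_j-\phi_i)+E_i,\qquad E_i=\frac1N\sum_{k,j}f_kB^{(k)}_{ij}e^{\mathrm ik(\phi_j-\phi_i)}.$$

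We measure the disorder by

$$\epsilon=\frac1N\sum_k(1+|k|)|f_k|\,\|B^{(k)}\|_{\rm op},\qquad\bar\epsilon=\epsilon+\frac1N\sum_k(1+|k|)|f_k|\max_i\Big|\sum_jB^{(k)}_{ij}\Big|.$$

A symmetric matrix with independent, centered, bounded entries has expected norm $O(\sqrt N)$ [17, Section 4.4]. Hoeffding's inequality bounds the expected largest absolute row sum by $O(\sqrt{N\log N})$. Both bounds are uniform in $k$, so

$$\epsilon=O_P(N^{-1/2}),\qquad\bar\epsilon=O_P\big(\sqrt{\log N/N}\big).$$

The Jacobian is $J=M-\operatorname{diag}(M\mathbf 1)$, where $M_{ij}=N^{-1}w_{ij}f'(\phi_j-\phi_i-\psi_{ij})1_{i\ne j}$. Let $\bar M_{ij}=N^{-1}H'(\phi_j-\phi_i)$. Estimating each Fourier term gives, for all $\phi,\phi'$,

$$\|E(\phi)\|\le\epsilon,\qquad\|E(\phi)-E(\phi')\|_1\le2\epsilon\|\phi-\phi'\|,\qquad\|M-\bar M\|_{\rm op}\le\epsilon. \tag{6}$$

Replacing each $\phi_j$, $j\ne i$, by a common phase $m$ gives, for all $i$ and $m$,

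$$|F_i-H(m-\phi_i)|+|(M\mathbf 1)_i-H'(m-\phi_i)|\le\bar\epsilon+\frac CN\sum_j|\phi_j-m|. \tag{7}$$

An oscillator at relative phase $\theta$ to a synchronized population has relative speed close to $P(\theta):=H(-\theta)-H(0)$. Our first condition on $H$ is:

> **(F1)** $P$ has exactly two zeros on the circle, $0$ and $\theta^*$, and $P'(0)<0<P'(\theta^*)$.

For small $\rho$ let $I_0=[-\rho,\rho]$ and $I_*=\theta^*+I_0$. Let $\kappa$ be half the minimum of $|P|$ outside the interiors of these arcs. The sign of $P$ gives the following fact.

> **(∗)** If $|\dot\theta-P(\theta)|\le\kappa$, then $\theta$ cannot leave $I_0$, and it either stays in $I_*$ forever or reaches $I_0$.

**Claim 4 (Capture).** *Assume (F1). There are $\eta,C>0$, depending only on $f$ and $H$, such that the following holds whenever $N\ge3$ and $\bar\epsilon\le\eta^2$. System (1) has a semistable phase-locked state $\phi^*$ with $\max_{i,j}|\phi_i^*-\phi_j^*|\le C\bar\epsilon$, and:*

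*(i) outside a null set of initial conditions, every trajectory that reaches $\{r\ge1-\eta^5\}$ converges exponentially to $\phi^*$, modulo rotation;*

*(ii) every other phase-locked state in $\{r\ge1-\eta^5\}$ has $J_{ii}\ge\eta$ for some $i$.*

The proof is in Appendix A. Our first application extends Section III to networks with delay.

**Proposition 3 (Uniqueness).** *Suppose $H$ is odd, $H'(0)>0$, and $H$ satisfies (C), as happens for $H\in\mathcal S$. With probability tending to one, $\phi^*$ is the only semistable phase-locked state of (1).*

*Proof.* By Claim 3, (F1) holds. Since $\bar\epsilon\log N\to0$ in probability, it suffices to take a deterministic sequence of networks with $N\to\infty$ and $\bar\epsilon\log N\to0$, each with a semistable phase-locked state $\phi$. We show that $\phi=\phi^*$ eventually.

As $H$ is odd, averaging the equations $F_i=\Omega$ gives $|\Omega|\le\epsilon$. Thus the vector with entries $N^{-1}\sum_jH(\phi_j-\phi_i)$ has norm at most $2\epsilon$.

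The matrix $J$ need not be symmetric, but $\|J-J^T\|_{\rm op}\le2\epsilon$ by (6). We argue as Kahan does in [18]. In a Schur basis, $J=D+T$ with $D$ diagonal, $\operatorname{Re}D\le0$, and $T$ strictly upper triangular. In that basis $T$ is also the strictly upper triangular part of $J-J^*$.

By dyadic splitting, this part is a sum of $\lceil\log_2N\rceil$ matrices, each made of submatrices of $J-J^*$ in disjoint rows and columns. So $\|T\|_{\rm op}\le2\epsilon\lceil\log_2N\rceil$, and

$$\langle v,Jv\rangle\le o(1)\|v\|^2\quad\text{for all real }v. \tag{8}$$

Take $v_i=v(\phi_i)$ with $v$ continuous. By (6), $\langle v,Jv\rangle=-Q(v)+o(1)$, where $Q$ is formed from $H$ and the empirical measure. Hence every weak limit of the empirical measures is semistable for $H$. By (C), $r(\phi)\to1$.

Finally, (8) gives $\max_iJ_{ii}\le o(1)$, so Claim 4(ii) yields $\phi=\phi^*$. ∎

### B. Synchronization from Random Phases

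Proposition 3 does not exclude periodic or chaotic attractors. To find where a typical trajectory goes, we follow one orbit of the continuum model.

Passing to a rotating frame subtracts the same constant from $F_i$ and from $H$, so we may assume that $H$ has mean zero. Label the oscillators by $s\in[-\pi,\pi)$, write $\langle\cdot\rangle$ for the average over labels, and let oscillator $s$ have phase $s+Y(s)$. The continuum model is

$$\dot Y(s)=u_Y(s+Y(s)),\qquad u_Y(x)=\big\langle H(s'+Y(s')-x)\big\rangle. \tag{9}$$

The right side is globally Lipschitz on $L^2(ds/2\pi)$. Write it as $KY+R(Y)$, where $KY(s)=\langle H'(s'-s)Y(s')\rangle$. Then $Ke^{\mathrm iks}=\lambda_ke^{\mathrm iks}$, with $\lambda_k=\langle H'(s)e^{\mathrm iks}\rangle$. With $L=2\|H''\|_\infty$,

$$R(0)=0,\qquad\|R(Y)-R(Z)\|\le L(\|Y\|+\|Z\|)\,\|Y-Z\|. \tag{10}$$

To see this, put $d=u_Y-u_Z$ and split the difference of the two right sides of (9) as

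$$[u_Y(s+Y)-u_Y(s+Z)]+[d(s+Z)-d(s)]+d(s).$$

The brackets are controlled by $\|u_Y'\|_\infty\le\|H''\|_\infty\|Y\|$ and $\|d'\|_\infty\le\|H''\|_\infty\|Y-Z\|$. By Taylor's formula, the last term differs from $K(Y-Z)$ by at most $\frac12\|H''\|_\infty(\|Y\|+\|Z\|)\|Y-Z\|$.

The second condition says that the first Fourier mode grows fastest:

> **(F2)** $\gamma:=\operatorname{Re}\lambda_1>\max\{0,\ \sup_{k\ge2}\operatorname{Re}\lambda_k\}$.

Under (F2), $\|e^{tK}\|=e^{\gamma t}$ for $t\ge0$. For $a\in\mathbb C$ let $\ell_a(t)=\operatorname{Re}(ae^{\lambda_1t+\mathrm is})$, and consider

$$Y_a(t)=\ell_a(t)+\int_{-\infty}^te^{(t-\tau)K}R(Y_a(\tau))\,d\tau. \tag{11}$$

Take a positive $A\ge\|\ell_a(0)\|$ and define $t_1$ by $Ae^{\gamma t_1}=\gamma/(8L)$. By (10), the right side of (11) is a $\frac12$-contraction of the ball of radius $2A$ in the norm $\sup_{t\le t_1}e^{-\gamma t}\|Y(t)\|$. So (11) has a unique solution of size $O(e^{\gamma t})$, and

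$$\|Y_a(t)\|\le2Ae^{\gamma t},\qquad\|Y_a(t)-\ell_a(t)\|\le\frac{4L}{\gamma}A^2e^{2\gamma t}\qquad(t\le t_1). \tag{12}$$

It extends to a solution of (9) for all time. By uniqueness, every $Y_a$ with $a\ne0$ is a rotated time shift of $Y^*:=Y_{\mathrm i}$.

Let $\mu_t$, $u_t$ and $r^*(t)$ be the phase distribution, the velocity field and the order parameter of $Y^*(t)$. The measures $\mu_t$ have no atoms, because the flow of $u_t$ preserves the masses of atoms and $\mu_t$ tends to the uniform measure as $t\to-\infty$. The last condition is:

> **(F3)** $r^*(t)\to1$ as $t\to\infty$.

We call $H$ **focusing** if it satisfies (F1)–(F3). Adding a constant to $H$, or multiplying it by a positive number, preserves this property.

**Claim 5 (Tracking).** *Assume (F2). Let the initial phases be independent, uniform, and independent of the network. There are random times $T_N=\frac{\log N}{2\gamma}+O_P(1)$ such that $r(\phi(T_N+\tau))\to r^*(\tau)$ in probability, for each fixed $\tau\ge0$.*

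The proof is in Appendix B. For gradient systems without disorder, escape along the dominant mode was proved by Bruno, Pasqualotto and Agazzi [12], who take the final limit of the escaping orbit as an assumption. Here the disorder is as large as the initial fluctuations, and we determine that limit in Proposition 5.

**Proposition 4 (Synchronization from random phases).** *Let $H$ be focusing, and let the initial phases be as in Claim 5. With probability tending to one as $N\to\infty$, the solution of (1) converges exponentially, modulo rotation, to a phase-locked state $\phi^*$. This state satisfies*

$$\max_{i,j}|\phi^*_i-\phi^*_j|=O_P\big(\sqrt{\log N/N}\big).$$

*Proof.* Take $\eta$ from Claim 4 and choose $\tau$ with $r^*(\tau)>1-\eta^5$. With probability tending to one, $\bar\epsilon\le\eta^2$ and, by Claim 5, the trajectory reaches $\{r\ge1-\eta^5\}$. Given the network, the exceptional set in Claim 4(i) has probability zero. ∎

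### C. Effect of Concavity and Heterogeneity

**Proposition 5 (Focusing couplings).** *(a) Every nonzero odd $H$ that is concave on $[0,\pi]$ is focusing.*

*(b) If $\cos\beta>0$, then $\sin(\theta+\beta)$ is focusing.*

*(c) The set of focusing functions is open in the $C^2$ norm.*

*Proof.* (a) Concavity gives (F1) with $\theta^*=\pi$. Integration by parts gives

$$\lambda_k=\frac1\pi\int_0^\pi(-H''(\theta))\,\frac{\sin k\theta}k\,d\theta.$$

Since $|\sin k\theta|<k\sin\theta$ on $(0,\pi)$ for $k\ge2$, and $\lambda_k\to0$, (F2) holds.

By uniqueness in (11), $Y^*$ is odd in $s$. So $\mu_t$ is even, and $u_t$ is odd and vanishes at $0$ and $\pi$. By (12), $u_t=-\gamma e^{\gamma t}\sin x+O(e^{2\gamma t})$ in $C^1$ as $t\to-\infty$. Hence $u_{t_0}\le-c\sin x$ on $[0,\pi]$ for some $t_0$ and $c>0$.

For $x\in[0,\pi]$,

$$\partial_tu_t(x)=\int_{(0,\pi)}\big[H'(y-x)-H'(y+x)\big]\,u_t(y)\,d\mu_t(y).$$

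The bracket is nonnegative, because $H'$ is nonincreasing in the distance from $0$, and $y-x$ is at least as close to $0$ on the circle as $y+x$. So $u_t$ is nonincreasing in time on $[0,\pi]$ for as long as it is nonpositive there.

The ratio $u_t(x)/\sin x$ is continuous in $t$, uniformly in $x$. It follows that $u_t\le-c\sin x$ on $[0,\pi]$ for all $t\ge t_0$. Every point other than $\pi$ is therefore carried to $0$. Since $\mu_{t_0}$ has no atoms, (F3) holds.

(b) Here (F1) holds with $\theta^*=2\beta-\pi$. Also $\lambda_1=\frac12e^{-\mathrm i\beta}$ and $\lambda_k=0$ for $k\ge2$, which gives (F2).

For (F3) we use the Möbius structure of sine coupling [4, 19]. Let $Z_k=\int e^{\mathrm ikx}d\mu_t$. The variable $z=e^{\mathrm ix}$ obeys

$$\dot z=\tfrac12\big(e^{\mathrm i\beta}Z_1-e^{-\mathrm i\beta}\bar Z_1z^2\big),$$

whose flow maps are automorphisms of the disc. On the circle, the maps from time $\tau$ to time $t$ have Lipschitz constants that stay bounded as $\tau\to-\infty$, because $Z_1(\tau)=O(e^{\gamma\tau})$.

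So $\mu_t$ is a limit of images of the uniform measure under such automorphisms. The mean value property gives $Z_2=Z_1^2$. Therefore

$$\dot r^*=\tfrac12\cos\beta\;r^*(1-r^{*2}).$$

By (12), $r^*>0$ at early times, so $r^*\to1$.

(c) Let $H$ be focusing and let $\tilde H$ be close to it. Conditions (F1) and (F2) persist. The Picard iterates of (11) depend continuously on $H$ at each time, and they converge uniformly for nearby $H$. Hence $Y^*(t)$ depends continuously on $H$ for each fixed $t$.

Fix a small $\rho$, and then a much smaller $\eta$. If $\tilde H$ is close enough to $H$, then at some time an arc of length $\eta$ carries $\tilde\mu_t$-mass at least $1-\eta$. Transport this arc by the flow, and let $m(t)$ be a trajectory in it. While the arc has length at most $2\eta$,

$$\|\tilde u_t(m+\cdot)-\tilde u_t(m)-P\|_{C^1}=O\big(\eta+\|\tilde H-H\|_{C^2}\big).$$

The field then has negative slope on the arc. So the arc shrinks, and the estimate holds forever.

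We may now apply (∗) to phases measured from $m(t)$. The slope of the field is uniformly negative on $I_0$, so trajectories that reach $I_0$ tend to $0$. It is uniformly positive on $I_*$, so at most one trajectory stays there. Since $\tilde\mu_t$ has no atoms, (F3) holds for $\tilde H$. ∎

**Remark 3.** Part (a) needs no symmetry about $\pi/2$. Without delay it shows that concavity alone gives synchronization with probability tending to one. Example 1 shows that this probability can be less than one for arbitrarily large $N$.

Part (a) also applies when $f$ is odd, nonzero and concave on $[0,\pi]$, $w=1$, and the lags have a nonconstant density $g$ on the circle that is even and nonincreasing on $[0,\pi]$. Indeed, in that case $f_1g_1\ne0$ and

$$H''(x)=\int_0^\pi f''(y)\,[g(x-y)-g(x+y)]\,dy\le0\qquad(0\le x\le\pi).$$

Averaging over lags reshapes the coupling [1, 10], and a wide distribution can remove almost everything except the first harmonic. The outcome is then decided by one angle.

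**Proposition 6 (Wide delay distributions).** *Let $f\in C^3$ have $f_1\ne0$, and let $0<c_0\le1$. There is $\delta=\delta(f,c_0)>0$ with the following property. Suppose that $g_1\ne0$ and $|g_k|\le\delta|g_1|$ for all $k\ge2$, and put $\beta=\arg(\mathrm if_1g_1)$.*

*(a) If $\cos\beta\ge c_0$, the conclusion of Proposition 4 holds.*

*(b) If $\cos\beta\le-c_0$, there is $\eta>0$, independent of $N$, such that with probability tending to one almost every trajectory has $\liminf_{t\to\infty}r(\phi(t))\le1-\eta$.*

*Proof.* Since $f\in C^3$, the series $\sum_kk^2|f_k|$ converges. So $(H-f_0g_0)/(2|f_1g_1|)$ is within $C_f\delta$ of $\sin(\theta+\beta)$ in $C^2$.

By Proposition 5, the functions $\sin(\theta+\beta)$ with $\cos\beta\ge c_0$ form a compact subset of the open set of focusing functions. This proves (a).

In case (b), $H'(0)<0$ for small $\delta$. If $\eta$ and $\bar\epsilon$ are small, (7) gives

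$$\operatorname{div}F=-\sum_i(M\mathbf 1)_i\ge\tfrac N2|H'(0)|\quad\text{on }\{r\ge1-\eta\}.$$

The torus has finite volume, so the trajectories that eventually stay in this set form a null set. ∎

**Example 3.** Let $w=1$, and let the lags be Gaussian with mean $\xi$ and variance $\sigma^2$, taken modulo $2\pi$. Then $|g_k/g_1|\le e^{-3\sigma^2/2}$ for $k\ge2$, and $\beta=\arg(\mathrm if_1)-\xi$.

For every $\xi$ with $\cos\beta>0$ and every sufficiently large fixed $\sigma$, large networks therefore lock nearly in phase from random initial conditions. This holds even if, at $\sigma=0$, the in-phase state is unstable or there are stable clusters. For $\cos\beta<0$ and large $\sigma$, such locking fails.

## V. Conclusion

Symmetry and strict concavity of the coupling give almost global synchronization on complete graphs. For analytic couplings, the same holds on all sufficiently good expanders. With independent lags and random initial phases, an odd concave averaged coupling, or a wide and suitably centered lag distribution, gives nearly in-phase locking with high probability.

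Three questions remain. The constant $\alpha_f$ comes from a compactness argument and is not explicit. The delay results concern the phase-lag model on dense graphs, and do not cover sparse graphs or true delay equations at fixed coupling strength. Finally, we do not know whether the unique semistable state of Proposition 3 attracts almost every initial condition.

## Appendix A: Proof of Claim 4

We choose $\rho$ small and then $\eta$ much smaller. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $f$ and $H$.

**Step 1: the majority stays together.** Suppose $r\ge1-\eta^5$ at some time. The mean square distance of the phases from their mean direction is then at most $5\eta^5$. So the set $\mathcal B$ of oscillators within $\eta$ of that direction omits at most $\eta^2N$ indices.

Lift the phases in $\mathcal B$ to the real line and let $m(t)$ be their mean. Put $\theta_i=\phi_i-m$ and $V=\|\theta1_{\mathcal B}\|$. Initially $V\le\eta$, and $|\theta_i|\le2\eta$ on $\mathcal B$.

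While $|\theta_i|\le\rho$ on $\mathcal B$, the function $\chi(x)=N^{-1}\sum_{j\in\mathcal B}H(\theta_j-x)$ has slope at most $-c$ on $I_0$. Also $F_i=\chi(\theta_i)+O(\eta^2)+E_i$. Since $\sum_{\mathcal B}\theta_i=0$,

$$\frac12\frac{d}{dt}V^2=\frac1N\sum_{i\in\mathcal B}\theta_iF_i\le-cV^2+C\eta^2V.$$

Thus $V\le\eta$ persists.

By (7), $F_i=H(-\theta_i)+O(\eta)$ for every $i$, and so $\dot m=H(0)+O(\eta)$. Hence $\dot\theta_i=P(\theta_i)+O(\eta)$. At the endpoints of $I_0$ this velocity points strictly inward, so no oscillator of $\mathcal B$ reaches them. The estimates therefore hold for all later times.

By (∗), a lift of the trajectory eventually stays in one of the closed convex sets

$$\mathcal C_S=\{\phi\in\mathbb R^N:\ \text{for some }m,\ \ \phi_i-m\in I_*\ (i\in S),\ \ \phi_i-m\in I_0\ (i\notin S)\},$$

where $S$ is disjoint from $\mathcal B$. In particular $|S|\le\eta^2N$.

**Step 2: hyperbolicity.** Put $b_i=P'(\theta^*)$ for $i\in S$ and $b_i=P'(0)$ otherwise. On $\mathcal C_S$, (7) gives

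$$J_{ii}=-(M\mathbf 1)_i=b_i+O(\rho). \tag{13}$$

The matrix $\bar M-H'(0)\mathbf 1\mathbf 1^T/N$ has Frobenius norm $O(\rho)$.

Let $\Pi$ be the projection onto vectors of mean zero, and let $v=\Pi v$. By (6), $\|Mv\|=O(\rho)\|v\|$. The mean of $\operatorname{diag}(b)v$ is $O(\eta)\|v\|$, because $b$ is constant outside $S$. Therefore

$$\|\Pi Jv-\operatorname{diag}(b)v\|\le C\rho\|v\|. \tag{14}$$

Take two trajectories in $\mathcal C_S$ and put $v=\Pi(\phi-\phi')$. Since $J\mathbf 1=0$, we have $\dot v=\Pi\bar Jv$, where $\bar J$ is the average of $J$ over the segment between them. By (14), the form $\Gamma(v)=\|v1_S\|^2-\|v1_{S^c}\|^2$ satisfies

$$\frac{d}{dt}\Gamma(v)\ge c\|v\|^2. \tag{15}$$

**Step 3: the case $S\ne\emptyset$.** If both trajectories stay in $\mathcal C_S$, then $v$ is bounded. So $\Gamma(v)\le0$, since otherwise (15) would give exponential growth.

For $i\in S$ and $N\ge3$, the coordinate vector $e_i$ has $\Gamma(\Pi e_i)>0$. Thus the closed set of points that stay in $\mathcal C_S$ forever meets each line parallel to $e_i$ at most once. It is null, and so are its preimages under the flow at integer times.

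A phase-locked state in such a $\mathcal C_S$ has $J_{ii}\ge\eta$ for $i\in S$, by (13).

**Step 4: the case $S=\emptyset$.** Now (15) says that trajectories in $\mathcal C_\emptyset$ approach one another exponentially, modulo rotation.

The trajectory starting at $0$ stays in $\mathcal C_\emptyset$. Along it, $v=\Pi\dot\phi$ solves $\dot v=\Pi Jv$ and decays exponentially. So $\Pi\phi$ converges to a phase-locked state $\phi^*\in\mathcal C_\emptyset$ of mean zero, which is semistable by (14). Together with Steps 1 and 3, this proves (i) and (ii).

It remains to bound the spread of $\phi^*$. By (6) and (14),

$$0=\langle\phi^*,F(\phi^*)\rangle\le\langle\phi^*,F(0)\rangle-c\|\phi^*\|^2\le\epsilon\|\phi^*\|-c\|\phi^*\|^2.$$

Hence $\|\phi^*\|\le C\epsilon$. Then (7) with $m=0$ gives $F_i=H(-\phi_i^*)+O(\bar\epsilon)$. All $F_i$ equal their mean, which is $H(0)+O(\bar\epsilon)$. So $P(\phi^*_i)=O(\bar\epsilon)$. Since $|\phi_i^*|\le2\rho$ and $P'(0)\ne0$, we get $\phi_i^*=O(\bar\epsilon)$. ∎

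## Appendix B: Proof of Claim 5

Number the oscillators in increasing order of their initial phases in $[-\pi,\pi)$. Given these phases, the law of the network is unchanged. Identify vectors with step functions on $N$ equal subintervals of $[-\pi,\pi)$, and put $Y(t,s)=\phi(t,s)-s$. Then

$$\dot Y=KY+R(Y)+E(\phi(t)).$$

**Step 1: the initial fluctuation.** Each uniform order statistic has variance $O(1/N)$, and its mean is within $O(1/N)$ of the corresponding subinterval. So $\|Y(0)\|=O_P(N^{-1/2})$.

Let $\Pi_1$ be the projection onto the modes $\pm1$, and define $a$ by $\Pi_1Y(0)=\ell_a(0)$. By Taylor's formula,

$$\frac1N\sum_je^{-\mathrm i\phi_j(0)}=-\frac{\mathrm ia}2+O_P(N^{-1}).$$

By the central limit theorem, $\sqrt N\,a$ tends in law to a nondegenerate complex Gaussian.

Put $A=\|Y(0)\|+\epsilon/\gamma$. Define $t_1$ by $Ae^{\gamma t_1}=\gamma/(8L)$ and $T_N$ by $|a|e^{\gamma T_N}=1$. Both times equal $\frac{\log N}{2\gamma}+O_P(1)$, so we may assume they are positive.

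Duhamel's formula and (10) give

$$e^{-\gamma t}\|Y(t)\|\le A+L\int_0^te^{-\gamma\tau}\|Y(\tau)\|^2d\tau.$$

As long as $\|Y(\tau)\|\le2Ae^{\gamma\tau}$ and $t\le t_1$, the right side is at most $3A/2$. By continuity, $\|Y(t)\|\le2Ae^{\gamma t}$ on $[0,t_1]$.

**Step 2: the disorder barely drives the first mode.** Condition on the initial phases. Up to a diagonal term of size $O(1/N)$, the first Fourier coefficient of $E(\phi(0))$ is a sum of $\binom N2$ independent centered terms of size $O(N^{-2})$. So it is $O_P(N^{-1})$.

Since $\|\Pi_1v\|\le\sqrt2\|v\|_1$, the second bound in (6) gives

$$\|\Pi_1E(\phi(t))\|\le O_P(N^{-1})\,e^{\gamma t}\qquad(0\le t\le t_1).$$

Let $\Delta=Y-Y_a$ and

$$Z(t)=e^{tK}\Delta(0)+\int_0^te^{(t-\tau)K}E(\phi(\tau))\,d\tau.$$

By (12), $\|\Delta(0)\|\le3A$ and $\|\Pi_1\Delta(0)\|=O(A^2)$. Hence, on $[0,t_1]$,

$$\|\Pi_1Z(t)\|\le O_P(N^{-1})(1+t)e^{\gamma t}\le O_P(N^{-1/2})(1+t).$$

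Choose $\gamma'\in(0,\gamma)$ larger than every $\operatorname{Re}\lambda_k$ with $k\ge2$. The other modes of $Z$ have total norm at most $(3A+\epsilon/\gamma')e^{\gamma't}$. Thus $\|Z(t)\|\le De^{\gamma't}$ on $[0,t_1]$, with $D=O_P(N^{-1/2})$.

**Step 3: comparison.** By (10), (12) and Duhamel's formula,

$$\|\Delta(t)\|\le De^{\gamma't}+4LAe^{\gamma t}\int_0^t\|\Delta(\tau)\|\,d\tau\qquad(0\le t\le t_1).$$

We have $\int_0^{t_1}4LAe^{\gamma t}dt\le\frac12$. Gronwall's inequality therefore gives $\int_0^{t_1}\|\Delta\|\le e^{1/2}De^{\gamma't_1}/\gamma'$. Substituting back,

$$\|\Delta(t_1)\|=O\big(De^{\gamma't_1}\big)=O_P\big(N^{-(1-\gamma'/\gamma)/2}\big).$$

The remaining time $T_N+\tau-t_1$ is $O_P(1)$. Equation (9) is globally Lipschitz and $\|E\|\le\epsilon$, so $\|\Delta(T_N+\tau)\|\to0$ in probability.

Finally, $Y_a(T_N+\tau)$ is a rotation of $Y^*(\tau)$, and the order parameter is 1-Lipschitz in $L^2$. This proves the claim. ∎
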